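# Convex Learning for Predictive Maintenance: How Many Outputs Does the Ordering–Replacement Decision Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Abdin and Fang (2025) train a one-output prognostic model on a joint ordering–replacement cost. Their consistency theory concerns a discontinuous loss, while their algorithm descends a nonconvex surrogate. We determine, up to constant factors, how many outputs a *convex* surrogate needs if minimizing it must yield regret at most $\varepsilon$ for every remaining-life distribution.

Suppose that there are $N$ maintenance visits spaced $\Delta\ge2$ cycles apart, and that the remaining-life horizon covers them. Suppose also that the integer lead time never exceeds $N\Delta$, and that unplanned downtime costs at least twice as much as planned downtime. Let $\bar p$ be the probability of the longest lead time, and let $c_h$ and $c_p$ be the holding and planned-downtime costs. If $\bar p>c_h/(c_h+c_p)$, the required number of outputs has order $1+\Delta/(1+\varepsilon)$. Otherwise it has order

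$$1+\frac{\Delta}{1+\varepsilon}+\min\Big\{N,\frac{\log(1+1/\varepsilon)}{\log\Delta}\Big\}.$$

The constants depend only on $c_h$, $c_p$ and the lead-time law. Exact consistency therefore takes $\Theta(\Delta)$ outputs on one side of an explicit holding-cost threshold and $\Theta(\Delta+N)$ on the other. For the nominal turbofan parameters of Xie et al., no convex surrogate with one or two outputs can guarantee regret below $2.5$ cost units.

## 1. Introduction

### 1.1. Background

In Predictive Maintenance (PdM), a prognostic model compresses sensor data into a few numbers, from which a maintenance plan is computed. At one extreme the model returns a single estimate of the Remaining Useful Life (RUL). At the other it returns the entire Remaining Life Distribution (RLD). The second choice supports any decision, but its size grows with the planning horizon.

Xie et al. (2025) propose an Integrated Estimate-Optimize (IEO) framework for deciding when to order a spare part, stop an asset and replace it. They prove finite-sample guarantees for the exact minimizer of the empirical maintenance cost. That objective is piecewise constant, so their algorithm follows the gradient of a locally averaged cost of a scalar RUL prediction. This keeps the output layer small and performs well in their experiments. The surrogate is not covered by their guarantees, however, and Example 1 below shows that it has many spurious local minima.

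A convex surrogate would have no such minima. This raises the question studied here: *how small can the output layer be if the training loss is to be both convex and consistent with the maintenance decision?*

The cost resembles a newsvendor cost, for which one quantile suffices. It differs in having a jump, because an asset that fails just before its planned stop incurs unplanned downtime until it is replaced. The jump has two sources, the wait for the next visit and the wait for a late spare. We show that each forces its own number of outputs, and that together they determine the answer.

### 1.2. Related work

Three lines of research are relevant.

#### 1.2.1. Decision-oriented prognostics

Sensor-driven ordering and replacement models go back at least to Elwany and Gebraeel (2008). Kamariotis et al. (2024) assess prognostic algorithms by maintenance cost, and Koutas and Straub (2025) derive ordering and replacement rules from renewal theory. Le and Nguyen (2026) bound the sample complexity of RUL prediction. We take the model of Xie et al. (2025) and study a limitation that persists with unlimited data.

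#### 1.2.2. Surrogate losses for contextual optimization

Quantile regression (Koenker and Bassett, 1978) solves the feature-based newsvendor problem with one output (Ban and Rudin, 2019). For linear objectives, Elmachtoub and Grigas (2022) give a convex surrogate, and Ho-Nguyen and Kılınç-Karzan (2022) study when surrogate risk controls decision risk. These surrogates predict the full coefficient vector, which here is the RLD.

#### 1.2.3. The dimension of convex surrogates

The closest work is that of Ramaswamy and Agarwal (2016), who introduced the convex calibration dimension. This is our quantity at $\varepsilon=0$. Their general upper bound is the affine dimension of the cost matrix, which is at least $N\Delta$ here. Their lower-bound method was developed further by Agarwal and Agarwal (2015) and Finocchiaro et al. (2021), and our Lemma 1 is a quantitative version of it. Struminsky et al. (2018) and Nueve et al. (2024) study what inconsistent low-dimensional surrogates can still guarantee. We know of no earlier lower bound, or horizon-free upper bound, for the ordering–replacement cost.

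Our construction borrows three ideas:

- estimating a statistic at a previously estimated quantile (Emmer et al., 2015);
- making a smooth function convex by adding a quadratic (Androulakis et al., 1995);
- eliciting a minimum value together with its minimizer (Fissler and Ziegel, 2016; Frongillo and Kash, 2021).

### 1.3. Contributions

The following results hold under Assumption 1, which contains the conditions listed in the abstract.

1. We determine the order of the minimum number of outputs simultaneously in the visit spacing, the number of visits and the regret tolerance (Theorem 1). The bounds are uniform in the unplanned-downtime cost.
2. We identify exactly when this number is bounded independently of the horizon at zero tolerance. The criterion compares the probability of the longest lead time with a ratio of costs.
3. We construct convex surrogates that attain the bounds and satisfy a square-root regret inequality (Theorem 2).
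4. For the nominal parameters of Xie et al., we exhibit spurious minima of their surrogate and show that no convex loss with at most two outputs is consistent (Examples 1 and 2).

## 2. Problem Setting

Section 2.1 recalls the maintenance model. Section 2.2 expresses its cost through the RLD, and Section 2.3 defines the quantity to be determined.

### 2.1. Decision variables and objective

A decision $z=(z_o,z_d,z_r)$ consists of integer ordering, decommissioning and replacement times. The feasible set is

$$\mathcal Z=\{z:\ z_r\in\{\Delta,2\Delta,\dots,N\Delta\},\ 0\le z_o\le z_r,\ 0\le z_d\le z_r\}.$$

With a random lead time $\tau$, replacement occurs at $T=\max\{z_r,z_o+\tau\}$. For an RUL $\xi\in\Xi=\{0,\dots,H-1\}$, the cost of Xie et al. (2025) is

$$c(z;\xi)=\mathbb E_\tau\Big[c_h(T-z_o-\tau)+c_p\big([\xi-z_d]^++[T-\max\{\xi,z_d\}]^+\big)+c_f[T-\xi]^+\mathbf 1[\xi<z_d]\Big].$$

**Assumption 1.** The costs satisfy $c_h>0$ and $c_f\ge2c_p>0$. The lead time takes values in $\{0,\dots,\bar\tau\}$, with $\bar p:=\mathbb P(\tau=\bar\tau)>0$. Moreover, $\Delta\ge2$ and $\bar\tau\le N\Delta<H$.

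Assumption 1 is in force throughout. The symbols $O$, $\Theta$ and $\asymp$ hide positive constants that depend only on $c_h$, $c_p$ and the law of $\tau$.

Call $j=z_r-z_o$ the *advance* of the order, and put

$$h_j=c_h\,\mathbb E[j-\tau]^+,\qquad \mu_j=\mathbb E[\tau-j]^+.$$

Since $T=z_r+[\tau-j]^+\ge z_d$, the cost simplifies to

$$c(z;\xi)=h_j+c_p\big(\xi-z_d+\mathbb E_\tau[T-\xi]^+\big)+c_f(z_r+\mu_j-\xi)\mathbf 1[\xi<z_d].\tag{1}$$

A decision is *on-visit* if $z_d=z_r$, and *early* otherwise. It is *reduced* if $j\le\bar\tau$ and $z_r$ is the first visit not earlier than $z_d$.

Every decision is dominated by a reduced one. If the preceding visit is not earlier than $z_d$, replace $(z_o,z_r)$ by $([z_o-\Delta]^+,z_r-\Delta)$, which increases neither $j$ nor $T$. If $j>\bar\tau$, lowering $j$ to $\bar\tau$ saves holding cost and leaves $T$ unchanged.

**Definition 1.** The problem is *delay-averse* if $\bar p>c_h/(c_h+c_p)$, and *delay-tolerant* otherwise.

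The increment of $h_j+c_p\mu_j$ from $j$ to $j+1$ is $c_h\mathbb P(\tau\le j)-c_p\mathbb P(\tau>j)$. The problem is therefore delay-averse exactly when $\bar\tau$ is the only minimizer of $h_j+c_p\mu_j$. In that case, a planner who prices delay at $c_p$ orders for the longest lead time. Deterministic lead times are always delay-averse.

### 2.2. RUL modeling

For an RLD $P$ on $\Xi$, let $F(y)=P(\xi\le y)$ and $G(x)=\sum_{y=0}^{x-1}F(y)$. Equation (1) gives $\mathbb E_P\,c(z;\xi)=c_p\mathbb E_P\xi+\Psi_F(z)$, where

$$\Psi_F(z)=h_j-c_pz_d+c_p\mathbb E_\tau G(T)+c_f\big[G(z_d)+(z_r+\mu_j-z_d)F(z_d-1)\big].\tag{2}$$

This expression is nondecreasing in every value of $F$. The regret of $z$ is

$$\operatorname{Reg}(z,P)=\Psi_F(z)-\min_{z'\in\mathcal Z}\Psi_F(z').$$

We denote the newsvendor fractile, and the relative gap below it, by

$$\alpha=\frac{c_p}{c_p+c_f}\le\frac13,\qquad \delta(y)=1-\frac{F(y)}{\alpha}.$$

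Finally, $e_y$ is the point mass at $y$, and $C_z=(c(z;\xi))_{\xi\in\Xi}$ is the cost vector of $z$.

### 2.3. Convex surrogate policies

A *convex surrogate with $d$ outputs* consists of three objects:

- a nonempty convex set $\mathcal U\subseteq\mathbb R^d$;
- a loss $\ell:\mathcal U\times\Xi\to[0,\infty)$ that is convex in its first argument;
- a decision map $\zeta:\mathcal U\to\mathcal Z$.

A prognostic model $f$ with values in $\mathcal U$ is trained with $\ell$, and the policy is $\zeta\circ f$. The decision map is arbitrary, so it may include any optimization model. The excess loss of an output $u$ is

$$\operatorname{Exc}(u,P)=\mathbb E_P\,\ell(u,\xi)-\inf_{u'\in\mathcal U}\mathbb E_P\,\ell(u',\xi).$$

**Definition 2.** Let $\varepsilon\ge0$. The surrogate is *$\varepsilon$-consistent* if, for every RLD $P$ and every sequence $(u_n)$ in $\mathcal U$,

$$\operatorname{Exc}(u_n,P)\to0\quad\Longrightarrow\quad\limsup_n\operatorname{Reg}(\zeta(u_n),P)\le\varepsilon.$$

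We write $d^\star(\varepsilon)$ for the least $d\ge1$ for which such a surrogate exists.

The definition concerns one sensor context, unlimited data and an unrestricted model. A surrogate that violates it cannot be repaired by more data or a larger network.

## 3. Consistency Analysis

We first examine the existing scalar surrogate. We then state the main result and the two lower bounds behind it.

### 3.1. Limitations of the scalar surrogate: a motivating example

Let $V(y)$ be the cost, under the true RUL, of the decision that would be optimal if the RUL were the integer $y$. Xie et al. (2025, Proposition 2) descend a loss whose derivative on $(y,y+1)$ is $[V(y+1)-V(y-1)]/2$.

**Example 1.** Take their nominal parameters: $c_h=1$, $c_p=5$, $c_f=25$, $\Delta=5$, $N=20$, $H=150$, and $\tau$ uniform on $\{3,\dots,7\}$. Let the true RUL be $10$, so that the optimal cost is $2$. For any visit $R\in\{15,20,\dots,95\}$, Equation (1) gives the following values.

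| Prediction $y$ | Optimal decision for $e_y$ | $V(y)-25(R-10)$ |
|---|---|---|
| $R-2$ | $(R-7,R-2,R)$ | $12$ |
| $R-1$ | $(R-7,R-1,R)$ | $7$ |
| $R$ | $(R-7,R,R)$ | $2$ |
| $R+1$ | $(R-6,R,R)$ | $7.2$ |

The derivative is $-5$ on $(R-1,R)$ and $0.1$ on $(R,R+1)$. Each of these seventeen visits is thus a strict local minimum of the per-pass loss, with regret $25(R-10)$.

Training noise may escape such minima. We ask what it costs to exclude them by convexity.

### 3.2. The minimum number of outputs

**Theorem 1.** *Suppose Assumption 1 holds. For every $\varepsilon\ge0$,*

$$d^\star(\varepsilon)\asymp\begin{cases}1+\dfrac{\Delta}{1+\varepsilon}&\text{if the problem is delay-averse},\\[2ex]1+\dfrac{\Delta}{1+\varepsilon}+\min\Big\{N,\dfrac{\log(1+1/\varepsilon)}{\log\Delta}\Big\}&\text{if it is delay-tolerant}.\end{cases}\tag{3}$$

*The minimum is read as $N$ when $\varepsilon=0$. The constants do not depend on $\Delta$, $N$, $H$, $\varepsilon$ or $c_f$.*

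*Proof.* See Appendix A.7. ∎

**Corollary 1.** *Under Assumption 1, the convex calibration dimension $d^\star(0)$ is $\Theta(\Delta)$ in the delay-averse case and $\Theta(\Delta+N)$ in the delay-tolerant case.*

For a fixed planning horizon $N\Delta$, more frequent visits simplify learning in the first case. In the second case, every visit spacing requires at least order $\sqrt{N\Delta}$ outputs for exact consistency. The dependence on $N$ is an effect of high precision, since the third term in (3) grows only logarithmically in $1/\varepsilon$.

### 3.3. Lower bounds

Both lower bounds rest on RLDs under which many decisions are tied or nearly tied. A convex loss with $d$ outputs cannot detect all combinations of $d+1$ perturbations that break these ties.

**Lemma 1.** *Let $P^0$ be an RLD. Let $a_0,\dots,a_d\in\mathbb R^\Xi$ be such that $P^0+\sum_it_ia_i$ is an RLD for every $t\in[-1,1]^{d+1}$. For $i=0,\dots,d$, let $z_i,z_i'$ be decisions with regret at most $\eta$ under $P^0$, and suppose that*

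$$\langle a_k,C_{z_i'}-C_{z_i}\rangle=0\quad(k\ne i),\qquad|\langle a_i,C_{z_i'}-C_{z_i}\rangle|\ge D.$$

*Then every $\varepsilon$-consistent convex surrogate with at most $d$ outputs has $\varepsilon\ge D/2-\eta$.*

*Proof.* See Appendix A.1. ∎

The first application concerns the wait for the next visit.

**Proposition 1.** *Under Assumption 1, every $\varepsilon$-consistent convex surrogate with $d$ outputs satisfies*

$$\varepsilon\ge\frac{c_p}{2}\Big\lfloor\frac{\Delta}{4(d+1)}\Big\rfloor-h_{\bar\tau}.$$

*Proof.* See Appendix A.2. The idea is to place failure mass between two visits so that each extra period of operation earns exactly what it risks. This parallels the equal-revenue distribution in pricing. ∎

The second application concerns the wait for a late spare.

**Proposition 2.** *Suppose Assumption 1 holds and the problem is delay-tolerant. There is a constant $C$, depending only on $c_h$, $c_p$ and the law of $\tau$, with the following property. Every $\varepsilon$-consistent convex surrogate with $1\le d\le N/C$ outputs satisfies $\varepsilon\ge\Delta^{-Cd}$.*

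*Proof.* See Appendix A.3. While $F$ is below $\alpha$, postponing replacement saves an amount proportional to $\alpha-F$. If the spare may be late, postponing also costs an amount proportional to the failure mass that is passed. The two effects cancel at every step when $\alpha-F$ decays at a particular geometric rate. This produces ties across the whole horizon. ∎

**Remark 1 (Dropout and nonconvex signals).** Suppose that training averages a convex loss over dropout passes, and that the decision is any function of the law of the output. In an unrestricted model, deterministic outputs remain among the near-minimizers, so both propositions still apply.

Now consider any update signal $\Gamma(u,\xi)\in\mathbb R^d$, such as a central difference. If its mean vanishes at some $u$ under $P^0$, take $g_\xi=\Gamma(u,\xi)$ in the proof of Lemma 1. The same $u$ is then a stationary point for some RLD under which its regret is at least $D/2-\eta$.

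## 4. A Convex IEO Framework

We now construct surrogates that match the lower bounds. Section 4.1 gives three convex building blocks. Section 4.2 shows how few of them are needed.

### 4.1. Convex building blocks

A *block* is a convex loss whose output names a finite list of decisions and quotes an expected cost for each. We require constants $\gamma_0,\kappa_0>0$ such that, for every RLD, an output with excess loss $\gamma\le\gamma_0$ has all its quotes correct within $\kappa_0\sqrt\gamma$. These two constants may depend on the whole instance.

**Lemma 2.** *Under Assumption 1, the following blocks exist. The stated properties hold whenever the excess loss $\gamma$ is at most $\gamma_0$.*

*(a) **Fixed list.** Any list of $m$ decisions can be quoted with $m$ outputs.*

*(b) **Locator.** Fix levels $0<\beta^-<\beta^+\le1$, and for each $y\in\Xi$ a list $\mathcal L(y)$ of at most $m$ decisions. There is a block with $2m+1$ outputs that quotes $\mathcal L(y)$ for an integer $y$ satisfying*

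$$F(y)\ge\beta^-,\qquad F(y-1)<\beta^+.\tag{4}$$

*(c) **Full-advance block.** There is a block with two outputs that quotes one on-visit decision with advance $\bar\tau$. Its expected cost is within $2\gamma$ of the best such decision.*

*Proof.* See Appendix A.4. ∎

By (4), if $F(a)<\beta^-<\beta^+\le F(b)$, then the locator selects some $y\in(a,b]$. It can therefore find an interval that carries substantial mass, wherever that interval lies.

### 4.2. Locating an optimal decision

Put

$$B=2\Delta+\bar\tau,\qquad\rho=\frac{\bar\tau+1}{\Delta+\bar\tau+1}.$$

The next lemma ties optimal decisions to nearby increases of $F$.

**Lemma 3.** *Suppose Assumption 1 holds, and let $z$ be a reduced decision that is optimal for $P$.*

*(a) $F(z_r-B)\le\alpha$.*

*(b) If $z$ is early, then $F(z_r)-F(z_r-B)\ge\alpha/(1+\bar\tau)$.*

*(c) If $z$ is on-visit, $z_r<N\Delta$ and $\delta(z_r-1)>0$, then $\delta(z_r+B)\le\rho\,\delta(z_r-1)$.*

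*(d) Suppose the problem is delay-averse, $z$ is on-visit, and its advance satisfies $j<\bar\tau\le z_r$. Then*

$$\delta(z_r-1)\ge\bar\delta:=1-\frac{c_h(1-\bar p)}{c_p\bar p}>0.$$

*Proof.* See Appendix A.5. ∎

Part (d) explains the threshold in Theorem 1. In the delay-averse case, an optimal on-visit plan chooses to risk a late spare only where $F$ is well below $\alpha$. By part (c), substantial mass then lies nearby, unless the plan uses the last visit. A bounded number of locators finds this mass.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\varepsilon\ge0$. There is a convex surrogate whose number of outputs is at most a constant times the right-hand side of (3), and which satisfies*

$$\operatorname{Reg}(\zeta(u),P)\le\varepsilon+\kappa\sqrt{\operatorname{Exc}(u,P)}\qquad\text{for all }u\text{ and }P.\tag{5}$$

*The finite factor $\kappa$ may depend on the whole instance and on $\varepsilon$.*

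*Proof.* See Appendix A.6. ∎

Inequality (5) extends to sensor-driven policies. Let $R^\star$ and $R_\ell^\star$ be the smallest decision risk and surrogate risk over all measurable models. Conditioning on the sensor data $X$ and applying Jensen's inequality gives

$$\mathbb E\,c(\zeta(f(X));\xi)-R^\star\le\varepsilon+\kappa\sqrt{\mathbb E\,\ell(f(X),\xi)-R_\ell^\star}.$$

For $\varepsilon=0$, the loss is thus $\mathbb P$-consistent in the sense used by Xie et al., provided that the model class can approach $R^\star_\ell$.

## 5. Case Study: The Turbofan Parameters

Proposition 1 gives no information for a spacing as small as $\Delta=5$, but Lemma 1 can be applied directly. The experiments of Xie et al. cap $z_o$ and $z_d$ at $99$ rather than $100$. This affects neither of our examples.

**Example 2.** Use the parameters of Example 1. Let $P^0$ put masses $1/15$, $1/10$, $1/5$ and $19/30$ on $47$, $48$, $49$ and $50$. By (1), each of the four decisions $(43,z_d,50)$ with $47\le z_d\le50$ has expected cost $17$. They are optimal, as the following cases for a reduced decision show.

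- If $z_r\le45$, the cost is at least $5(\mathbb E\xi-45)=22$.
- If $z_r\ge55$, failure is certain and the cost is at least $125$.
- If $z_r=50$, the cost is at least $h_j+5\mu_j+15\ge17$.

Apply Lemma 1 with $a_y=P^0(y)(e_y-e_{50})$ for $y=47,48,49$, pairing the decisions with $z_d=y$ and $z_d=y+1$. Here $D=5$ and $\eta=0$. Hence every $\varepsilon$-consistent convex surrogate with at most two outputs has $\varepsilon\ge2.5$.

The nominal problem is delay-averse, because $\bar p=1/5>1/6$. If its horizon is extended, the number of outputs needed for exact consistency stays bounded. Once $c_h$ rises from $1$ to $5/4$ or more, that number grows linearly in $N$.

## 6. Concluding Remarks

Under Assumption 1, the number of outputs needed for convex, consistent training is governed by the visit spacing and by one comparison between lead-time risk and holding cost. The ratio $c_f/c_p$ drives the empirical gains reported by Xie et al., but it does not affect the order of this number. At their nominal parameters, a scalar output, convexity and consistency cannot all be kept.

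The results have three limitations. First, the constants in the upper bound are not optimized, and at $N=20$ and $\Delta=5$ our construction is larger than a full RLD output. Second, the factor $\kappa$ in (5) can grow with the horizon, so fewer outputs need not mean fewer samples. Third, the upper bound gives no best-in-class guarantee for a misspecified model. The best tradeoff between the number of outputs and $\kappa$ remains open.

## Appendix A. Omitted Proofs

We use two identities that follow from (2). They hold for every nondecreasing $F$ that vanishes on the negative integers.

Write $z+s$ for the decision with all three times postponed by $s$, a nonnegative multiple of $\Delta$. Then

$$\begin{aligned}\Psi_F(z+s)-\Psi_F(z)={}&-c_ps+c_p\mathbb E_\tau\sum_{y=T}^{T+s-1}F(y)+c_f\sum_{y=z_d}^{z_d+s-1}F(y)\\&+c_f(z_r+\mu_j-z_d)\big[F(z_d+s-1)-F(z_d-1)\big].\end{aligned}\tag{6}$$

Raising $z_d$ to $z_r$, with the other times fixed, changes $\Psi_F$ by

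$$-c_p(z_r-z_d)+c_f\sum_{y=z_d}^{z_r-1}(z_r+\mu_j-y)\big[F(y)-F(y-1)\big].\tag{7}$$

Since $F$ is nondecreasing and $(c_p+c_f)F=c_p(1-\delta)$, Equation (6) implies

$$\Psi_F(z+s)-\Psi_F(z)\ge-c_ps\,\delta(z_d).\tag{8}$$

For on-visit $z$, bound each positively weighted value of $F$ in (6) by $F(z_r+s+\bar\tau-1)$. Then use $c_f\mu_j\le(c_p+c_f)\bar\tau$. This gives

$$\Psi_F(z+s)-\Psi_F(z)\le c_p\big[\bar\tau\,\delta(z_r-1)-(s+\bar\tau)\,\delta(z_r+s+\bar\tau-1)\big].\tag{9}$$

### A.1. Proof of Lemma 1

We use Theorem 16.4 of Rockafellar (1970). It concerns finitely many proper convex functions $f_i$ whose domains have a common relative interior point. Their conjugates satisfy

$$\Big(\sum_if_i\Big)^*(0)=\min\Big\{\sum_if_i^*(x_i):\sum_ix_i=0\Big\},$$

and the minimum is attained.

Let $J$ be the support of $P^0$. Apply the theorem to the functions $P^0(\xi)\ell(\cdot,\xi)$, $\xi\in J$, extended by $+\infty$ outside $\mathcal U$. We obtain vectors $g_\xi$ with $\sum_{\xi\in J}P^0(\xi)g_\xi=0$, and real numbers $s_\xi$, such that

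$$r_\xi(u):=\ell(u,\xi)-\langle g_\xi,u\rangle+s_\xi\ge0,\qquad\sum_{\xi\in J}P^0(\xi)r_\xi(u)=\operatorname{Exc}(u,P^0).$$

Choose $u_n$ with $\operatorname{Exc}(u_n,P^0)\to0$. Then $r_\xi(u_n)\to0$ for each $\xi\in J$. Since $\mathcal Z$ is finite, we may pass to a subsequence on which $\zeta(u_n)$ is a fixed decision $z$.

Each $a_i$ is supported on $J$, because $P^0\pm a_i\ge0$. The $d+1$ vectors $\sum_\xi a_i(\xi)g_\xi$ lie in a space of dimension at most $d$. Hence some $a=\sum_it_ia_i$ with $\max_i|t_i|=1$ satisfies $\sum_\xi a(\xi)g_\xi=0$.

For either $P=P^0\pm a$, the expected loss equals $\sum_\xi P(\xi)r_\xi(u)$ plus a constant. Thus $\operatorname{Exc}(u_n,P)\to0$, and $z$ has regret at most $\varepsilon$ under both RLDs. If $z'$ has regret at most $\eta$ under $P^0$, it follows that

$$|\langle a,C_z-C_{z'}\rangle|\le\varepsilon+\langle P^0,C_{z'}-C_z\rangle\le\varepsilon+\eta.$$

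Take an index $i$ with $|t_i|=1$, and apply this to $z_i$ and $z'_i$. The triangle inequality gives $D\le2(\varepsilon+\eta)$. ∎

### A.2. Proof of Proposition 1

Let $w=\lfloor\Delta/(4(d+1))\rfloor$. We may assume $w\ge1$. Put $R=N\Delta$ and $m=(d+1)w\le\Delta/4$, and define

$$y_i=R-2m+iw,\qquad z^i=(R-\bar\tau,\,y_i,\,R),\qquad i=0,\dots,d+1.$$

For $i\le d$, let $P^0$ put mass

$$p_i=\frac{c_pw}{c_f(R-y_i)}$$

at $y_i$. Since $R-y_i\ge m$, these masses sum to at most $c_p/c_f\le1/2$. Put the remaining mass $p_{d+1}\ge1/2$ at $y_{d+1}=R-m$.

Define

$$\varphi(x)=c_p(R-x)+c_f\,\mathbb E_{P^0}\big[(R-\xi)\mathbf 1[\xi<x]\big].$$

The choice of masses gives $\varphi(y_i)=2c_pm$ for all $i$. Also,

$$\varphi(R)-\varphi(y_{d+1})=m(c_fp_{d+1}-c_p)\ge0.$$

The function $\varphi$ decreases from $x$ to $x+1$ unless $x$ is an atom. Hence $\varphi(x)\ge2c_pm$ for all $0\le x\le R$.

By (1), a decision with $z_r=R$ costs at least $\varphi(z_d)$. A decision with $z_r\le R-\Delta$ costs at least $c_p(y_0-R+\Delta)\ge2c_pm$. Each $z^i$ costs exactly $h_{\bar\tau}+2c_pm$, so its regret is at most $h_{\bar\tau}$.

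For $i=0,\dots,d$, let $a_i=p_i(e_{y_i}-e_{y_{d+1}})$. These perturbations are admissible in Lemma 1 because $\sum_{i\le d}p_i\le p_{d+1}$. Moreover,

$$c(z^{i+1};\xi)-c(z^i;\xi)=-c_pw+c_f(R-\xi)\mathbf 1[y_i\le\xi<y_{i+1}].$$

Therefore $\langle a_k,C_{z^{i+1}}-C_{z^i}\rangle=c_pw\,\mathbf 1[k=i]$. Lemma 1 applies with $D=c_pw$ and $\eta=h_{\bar\tau}$. ∎

### A.3. Proof of Proposition 2

**Step 1: constants.** Let $j^\star$ be the smallest minimizer of $h_j+c_p\mu_j$. Delay tolerance gives $j^\star<\bar\tau$, so $\mu:=\mu_{j^\star}\in(0,\bar\tau]$.

There is $\lambda\in(0,1/2]$, depending only on $c_h$, $c_p$ and the law of $\tau$, such that

$$j^\star\text{ minimizes }h_j+c_p(1-t)\mu_j\quad\text{for every }t\in[0,\lambda].\tag{10}$$

Indeed, the finitely many indices below $j^\star$ are strictly worse at $t=0$. Indices above $j^\star$ have $\mu_j\le\mu$, so increasing $t$ cannot favor them.

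Let $L$ be the least multiple of $\Delta$ with $L\ge\bar\tau$. Then $L\le\bar\tau\Delta$. Let $y_0$ be the least multiple of $\Delta$ with

$$y_0\ge\bar\tau,\qquad c_p\lambda y_0\ge h_{j^\star}+c_p\mu.$$

Then $y_0=O(\Delta)$. Put $y_i=y_0+iL$ and $z^i=(y_i-j^\star,y_i,y_i)$. For a suitable constant $C$, the condition $1\le d\le N/C$ ensures that $y_{2d+2}\le N\Delta$.

**Step 2: a profile with equal costs.** Suppose that the gap $\delta$ equals $\delta_{-1}$ on $[0,y_0)$ and $\delta_i$ on $[y_i,y_{i+1})$. Consider the on-visit decision at $y_i$ with advance $j$. Using $L\ge\bar\tau$ and $c_f\alpha=c_p(1-\alpha)$, Equation (2) gives its value as

$$h_j+c_p\mu_j\big[1-\alpha\delta_i-(1-\alpha)\delta_{i-1}\big]-c_p\sum_{y=0}^{y_i-1}\delta(y).\tag{11}$$

Consequently,

$$\Psi_F(z^{i+1})-\Psi_F(z^i)=c_p\Big\{\mu\big[\alpha(\delta_i-\delta_{i+1})+(1-\alpha)(\delta_{i-1}-\delta_i)\big]-L\delta_i\Big\}.\tag{12}$$

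By the intermediate value theorem, some $\theta\in(0,1)$ solves

$$\mu(1-\theta)(\alpha\theta+1-\alpha)=L\theta.$$

Since $\mu\le L$, we have $\theta\le1/2$. Together with $\alpha\le1/3$, this gives $L\theta\ge\mu/3$.

Set $\delta_i=\lambda\theta^{i+1}$ for all $i\ge-1$, and let $F^\infty=\alpha(1-\delta)$ on the nonnegative integers. This function is nondecreasing and stays below $\alpha$. Every difference in (12) vanishes, so all $z^i$ have a common value $\Psi^\star$. By (11) and the choice of $y_0$, we have $\Psi^\star\le0$.

**Step 3: no decision is better.** We claim that $\Psi_{F^\infty}(z)\ge\Psi^\star$ for every reduced $z$. If $z_d=0$, then (2) gives $\Psi_{F^\infty}(z)\ge0$.

Otherwise $z_r-\Delta<z_d\le z_r$. The function $F^\infty$ jumps only at $0$ and at the points $y_i$, all of which are multiples of $\Delta$. By (7), raising $z_d$ to $z_r$ does not increase the value.

If $z_r$ is not one of the $y_i$, postpone the decision by $\Delta$. The last term of (6) is zero and $F^\infty\le\alpha$, so again the value does not increase. Repeat until some $y_i$ is reached. This comparison uses only formula (2), so it remains valid beyond the last visit. At $y_i$, Equations (10) and (11) show that the value is at least $\Psi^\star$. The claim follows.

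Now let $P^0$ have distribution function $F^0=F^\infty$ below $y_{2d+2}$, and $F^0=1$ from that point on. Since $F^0\ge F^\infty$, no decision becomes cheaper. The values of $z^0,\dots,z^{2d+1}$ are unchanged, so all of these decisions are optimal under $P^0$.

**Step 4: perturbations.** For $0\le i\le2d+1$,

$$P^0(y_i)=\alpha\lambda\theta^i(1-\theta)\ge p:=\tfrac12\alpha\lambda\theta^{2d+1}.$$

Define $a_k=p(e_{y_{2k}}-e_{y_{2k+1}})$ for $k=0,\dots,d$. Their supports are disjoint, so they are admissible in Lemma 1. Adding $a_k$ lowers $\delta_{2k}$ by $p/\alpha$ and changes no other $\delta_i$.

Pair $z^{2i}$ with $z^{2i+1}$. By (12), their cost difference involves only $\delta_{2i-1}$, $\delta_{2i}$ and $\delta_{2i+1}$. It is therefore unaffected by $a_k$ for $k\ne i$. The coefficient of $\delta_{2i}$ is $c_p[\mu(2\alpha-1)-L]\le-c_pL$.

Lemma 1 with $\eta=0$ and $D=c_pLp/\alpha$ yields

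$$\varepsilon\ge\frac{c_p\lambda L\,\theta^{2d+1}}4\ge\frac{c_p\lambda\mu}{12}\Big(\frac{\mu}{3\bar\tau\Delta}\Big)^{2d}.$$

Since $\Delta\ge2$ and $d\ge1$, this is at least $\Delta^{-Cd}$ after enlarging $C$. ∎

### A.4. Proof of Lemma 2

Let $C_u=\max_{z,\xi}c(z;\xi)$.

**(a)** Let $b(\xi)$ be the vector of costs of the listed decisions. Use the loss $\|v-b(\xi)\|^2$ and quote $v$. The excess loss is $\|v-\mathbb E_Pb(\xi)\|^2$.

**(b)** Let $b_y(\xi)\in[0,C_u]^m$ be the vector of costs of the decisions in $\mathcal L(y)$, padded with zeros. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Define

$$A(t,\xi)=\Big(\sum_{y\text{ even}}\chi(t-y)b_y(\xi),\ \sum_{y\text{ odd}}\chi(t-y)b_y(\xi)\Big).$$

Each sum has at most one nonzero term, so $A(t,\xi)\in[0,C_u]^{2m}$. If $y$ is a nearest integer to $t$, the half of $A(t,\xi)$ with the parity of $y$ equals $b_y(\xi)$.

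Put $\beta=(\beta^-+\beta^+)/2$ and $\nu=(\beta^+-\beta^-)/2$. On $[0,H-1]\times[0,C_u]^{2m}$, use the loss

$$\ell(t,v,\xi)=\beta[\xi-t]^++(1-\beta)[t-\xi]^++\omega\big(\Lambda t^2+\|v-A(t,\xi)\|^2\big).$$

The block names $\mathcal L(y)$ for a nearest integer $y$ to $t$. It quotes the half of $v$ with the parity of $y$.

We first choose $\Lambda$. The second derivative of the parenthesized term in a direction $(\dot t,\dot v)$ is

$$2\|\dot v-\dot t\,\partial_tA\|^2+2\dot t^{\,2}\big(\Lambda-\langle v-A,\partial_t^2A\rangle\big).$$

The domain is compact and $\Xi$ is finite, so this is nonnegative for large $\Lambda>0$. The loss is then convex. Next, choose $\omega>0$ so small that the $t$-derivative of the last term of $\ell$ is at most $\nu/2$ in absolute value.

At noninteger $t$, the expectation of the first two terms has derivative $F(t)-\beta$. Let $Q^\pm=\min\{y:F(y)\ge\beta^\pm\}$. For fixed $v$, the expected loss thus has slope at most $-\nu/2$ to the left of $Q^-$, and at least $\nu/2$ to the right of $Q^+$. Hence

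$$\gamma\ge\tfrac\nu2\operatorname{dist}(t,[Q^-,Q^+]).$$

For $\gamma\le\nu/8$, the nearest integer $y$ lies in $[Q^-,Q^+]$, which is (4). Finally, minimizing over $v$ at fixed $t$ gives

$$\gamma\ge\omega\|v-\mathbb E_PA(t,\xi)\|^2.$$

The quotes are therefore correct within $\sqrt{\gamma/\omega}$.

**(c)** The decisions in question are $(k\Delta-\bar\tau,k\Delta,k\Delta)$ for $k_0\le k\le N$, where $k_0=\max\{1,\lceil\bar\tau/\Delta\rceil\}$. By (1), their costs are

$$h_{\bar\tau}+c_p[\xi-k\Delta]^++c_f[k\Delta-\xi]^+.$$

This sequence is convex in $k$. Let $\phi(\cdot,\xi)$ be its piecewise linear interpolation, and put $M=C_u+1$. On the convex set $\{(s,r):1\le s\le M,\ k_0s\le r\le Ns\}$, use

$$\ell(s,r,\xi)=s\,\phi(r/s,\xi)+\tfrac12(s-M)^2.$$

The first term is the perspective of a convex function, so the loss is convex. The block names the decision indexed by a nearest integer $k$ to $r/s$, and quotes $M-s$.

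Let $\phi_P=\mathbb E_P\phi(\cdot,\xi)$ and $\phi^\star=\min\phi_P$. Since $M-\phi^\star\in[1,M]$, completing the square gives

$$\gamma=s\big(\phi_P(r/s)-\phi^\star\big)+\tfrac12(M-s-\phi^\star)^2.$$

The integer $k$ has weight at least $1/2$ in the interpolation at $r/s$. Hence $\phi_P(k)-\phi^\star\le2\gamma$. The quote differs from $\phi_P(k)$ by at most $2\gamma+\sqrt{2\gamma}$, which is at most $4\sqrt\gamma$ for $\gamma\le1$. ∎

### A.5. Proof of Lemma 3

**(a)** If $z_r<B$, then $F(z_r-B)=0$. Otherwise $z-\Delta$ is feasible. Optimality and (8) give

$$0\ge\Psi_F(z)-\Psi_F(z-\Delta)\ge-c_p\Delta\,\delta(z_d-\Delta).$$

Thus $F(z_d-\Delta)\le\alpha$. The claim follows because $z_d-\Delta\ge z_r-B$.

**(b)** Let $q=P(z_d\le\xi<z_r)$. Optimality makes (7) nonnegative. Each factor $z_r+\mu_j-y$ there is at most $(z_r-z_d)(1+\bar\tau)$. Hence

$$q\ge\frac{c_p}{c_f(1+\bar\tau)}\ge\frac{\alpha}{1+\bar\tau}.$$

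The claim follows because $[z_d,z_r)\subseteq(z_r-B,z_r]$.

**(c)** The decision $z+\Delta$ is feasible. Optimality and (9) give

$$\delta(z_r+\Delta+\bar\tau-1)\le\frac{\bar\tau}{\Delta+\bar\tau}\,\delta(z_r-1)\le\rho\,\delta(z_r-1).$$

The claim follows because $\delta$ is nonincreasing.

**(d)** Ordering one cycle earlier is feasible. It adds $c_h\mathbb P(\tau\le j)\le c_h(1-\bar p)$ to the holding cost. It also lowers $T$ by one on the event $\{\tau>j\}$. By (2), this saves at least

$$(c_p+c_f)F(z_r-1)\,\mathbb P(\tau>j)\ge c_p\big(1-\delta(z_r-1)\big)\bar p.$$

Optimality therefore requires $c_p(1-\delta(z_r-1))\bar p\le c_h(1-\bar p)$, which is the claim. ∎

### A.6. Proof of Theorem 2

We add the losses of finitely many blocks, each with its own outputs. The decision map selects the listed decision with the lowest quote, breaking ties in a fixed order. The total excess loss $\gamma$ is the sum of the excess losses of the blocks.

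It suffices to show that, whenever $\gamma$ is below the thresholds of all blocks, some listed decision has regret at most $\varepsilon+2\gamma$. The selected decision then has regret at most $\varepsilon+2\gamma+2\kappa_0\sqrt\gamma$, where $\kappa_0$ is the largest constant among the blocks. Regret is bounded, so enlarging the constant gives (5) for all $\gamma$.

Fix $P$ and a reduced optimal decision $z$. The blocks chosen below depend on neither.

**Step 1: early decisions.** Put $w=1+\lfloor\varepsilon/c_p\rfloor$. Rounding $z_d$ down to a multiple of $w$ preserves feasibility. By (1), it raises the cost by at most $c_p(w-1)\le\varepsilon$.

Let $\mathcal L_1(y)$ contain the rounded versions of all reduced decisions whose visit lies within $B$ of $y$. There are at most $5+\bar\tau$ such visits. Each contributes at most $(\bar\tau+1)(\Delta/w+2)$ decisions.

Use one locator with lists $\mathcal L_1$ for each consecutive pair of the levels

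$$\frac{i\alpha}{2(1+\bar\tau)},\qquad i=1,\dots,2\bar\tau+4.$$

These levels are at most $2\alpha<1$. If $z$ is early, Lemma 3(a) and (b) show that $(F(z_r-B),F(z_r)]$ contains two consecutive levels. The corresponding locator selects $y\in(z_r-B,z_r]$ and lists the rounded version of $z$.

This step uses $O(1+\Delta/(1+\varepsilon))$ outputs. From now on, $z$ is on-visit.

**Step 2: on-visit decisions with a large gap.** Let $\mathcal L_0$ contain the reduced on-visit decisions with $z_r<B$ or $z_r=N\Delta$. Let $\mathcal L_2(y)$ contain those with $|z_r-y|\le B$. Both lists have size $O(1)$. We always quote $\mathcal L_0$ as a fixed list, so we may assume $z\notin\mathcal L_0$.

Fix a cutoff $\delta_*\in(0,1]$, to be chosen below. Put $\beta_i=\alpha(1-\rho^{i/2})$. Use a locator with lists $\mathcal L_2$ and levels $(\beta_i,\beta_{i+1})$ for every integer $i$ with

$$1\le i\le1+\frac{2\log(1/\delta_*)}{\log(1/\rho)}.$$

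Concavity of the logarithm gives $\log(1/\rho)\ge\log(1+\Delta)/(1+\bar\tau)$. These locators therefore use $O(1+\log(1/\delta_*)/\log\Delta)$ outputs.

Suppose that $\delta(z_r-1)\ge\delta_*$. Let $i\ge1$ be the least integer with $\rho^{i/2}<\delta(z_r-1)$. Then $\rho^{(i-1)/2}\ge\delta(z_r-1)\ge\delta_*$, so $i$ is in the stated range. Lemma 3(c) gives $\delta(z_r+B)\le\rho^{(i+1)/2}$. Thus

$$F(z_r-1)<\beta_i<\beta_{i+1}\le F(z_r+B),$$

and this locator lists $z$. It remains to treat the case $\delta(z_r-1)<\delta_*$.

**Step 3: the delay-averse case.** Take $\delta_*=\bar\delta$. Since $z\notin\mathcal L_0$, we have $z_r\ge\bar\tau$. By Lemma 3(d), the remaining case forces the advance of $z$ to be $\bar\tau$. The full-advance block then lists a decision with regret at most $2\gamma$. Steps 2 and 3 use $O(1)$ outputs, which proves the first bound in (3).

**Step 4: the delay-tolerant case.** One option is to skip the locators of Step 2 and quote all reduced on-visit decisions as a fixed list. This uses at most $(\bar\tau+1)N$ outputs and works for every $\varepsilon\ge0$.

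For $\varepsilon>0$ there is a second option. Take

$$\delta_*=\min\Big\{1,\frac{\varepsilon}{2c_p(\bar\tau+1)}\Big\},\qquad\sigma=\min\Big\{\frac12,\frac{\varepsilon}{2c_p(N\Delta+\bar\tau)}\Big\}.$$

Add one locator with lists $\mathcal L_2$ and levels $\alpha(1\pm\sigma)$. By (4), it selects $y$ with

$$\delta(y)\le\sigma,\qquad\delta(y-1)>-\sigma.$$

Suppose that $\delta(z_r-1)<\delta_*$. There are three cases.

- If $|z_r-y|\le B$, then $z$ itself is listed.

- If $z_r<y-B$, let $s$ be the largest multiple of $\Delta$ with $z_r+s\le\min\{y-\bar\tau,N\Delta\}$. Then $z+s\in\mathcal L_0\cup\mathcal L_2(y)$. Since $z_r+s+\bar\tau-1\le y-1$, Inequality (9) bounds the regret of $z+s$ by $c_p[\bar\tau\delta_*+(s+\bar\tau)\sigma]\le\varepsilon$.

- If $z_r>y+B$, let $s$ be the largest multiple of $\Delta$ with $z_r-s\ge y+\bar\tau+1$. Then $z-s$ is feasible and belongs to $\mathcal L_2(y)$. Inequality (8), applied to $z-s$, bounds its regret by $c_ps\,\delta(z_r-s)\le c_ps\sigma\le\varepsilon$.

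The second option uses $O(1+\log(1+1/\varepsilon)/\log\Delta)$ outputs beyond Step 1. Choosing the smaller of the two options proves the second bound in (3). ∎

### A.7. Proof of Theorem 1

Inequality (5) implies $\varepsilon$-consistency, so Theorem 2 gives the upper bounds.

For the lower bounds, let $d=d^\star(\varepsilon)\ge1$. Proposition 1 gives

$$\frac{\Delta}{8d}\le\frac{\Delta}{4(d+1)}<1+\frac{2(\varepsilon+h_{\bar\tau})}{c_p}.$$

Thus $d$ is at least a constant times $\Delta/(1+\varepsilon)$.

In the delay-tolerant case, Proposition 2 shows that either $d>N/C$ or $\varepsilon\ge\Delta^{-Cd}$. The latter implies $1+1/\varepsilon\le\Delta^{(C+1)d}$. In both cases,

$$d\ge\frac1{C+1}\min\Big\{N,\frac{\log(1+1/\varepsilon)}{\log\Delta}\Big\}.$$

Hence $d$ is at least a constant times each term in (3), and therefore at least a constant times their sum. Corollary 1 is the case $\varepsilon=0$. ∎
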